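\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rp}{{\rm p}}
\newcommand{\gd}{{\bf d}_{\rm gd}}
\newcommand{\hd}{\widehat{\bf d}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Reconstructing Embeddings and Knots from Short-Range Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample $n$ points from a submanifold of $\R^N$ and join each pair with a probability that depends on
their Euclidean distance and vanishes beyond a range $\rho\to0$. We ask when such a graph reveals how
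the manifold is embedded.

We show that the embedding appears one derivative at a time. When the average degree is at least a
power of $n$, the $k$-th order extrinsic geometry can be detected if and only if the number of edges
is much larger than $\rho^{-4(k-1)}$, and it can then be estimated in polynomial time. For example, if
nearby points are joined with constant probability, the knot type of an analytic curve in $\R^3$ can
be recovered, up to mirror image, if and only if the average degree is much larger than $n^{7/9}$.
\end{abstract}

\maketitle

\section{Introduction}

In a random geometric graph every vertex has a hidden position, and close vertices are more likely to
be adjacent than distant ones. Huang, Jiradilok, and Mossel \cite{HJM24} considered positions on an
unknown submanifold $M\subset\R^N$, with edge probabilities given by a link function of the Euclidean
distance. They recovered from one graph both the geodesic and the Euclidean distances between the
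sampled points, and hence the embedding of $M$.

Their link function is strictly decreasing across the whole manifold, and they explain why
\cite[Section 2.2]{HJM24}: a bump on a plane curve can be flipped inside out without changing any short
distance. So a link of short range can miss the embedding entirely. Later work on short-range links has
aimed at geodesic distances.

The flipped bump needs a straight piece of curve as a hinge, however. On a typical manifold short
chords do depend on the embedding, although very weakly. An arc of length $s$ and curvature $\kappa$ has
a chord of length about $s-\kappa^2s^3/24$, and the torsion enters at order $s^5$. This suggests the
following questions.

\medskip
\noindent\textbf{Question A.} {\em How short can the edges be before the graph stops determining the
embedding? In particular, when does a graph sampled from a closed curve tell whether the curve is
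knotted?}

\noindent\textbf{Question B.} {\em Can the extrinsic information be extracted efficiently?}

\subsection{Our Results}
Let $M\subset\R^N$ be a closed $d$-dimensional manifold, and let $X_1,\dots,X_n$ be independent samples
from a measure $\mu$ on $M$. In the graph $G(n,M,\mu)$, each pair $u,v$ is joined independently with
probability
\[
\lambda\,\rp\big(\|X_u-X_v\|/\rho\big).
\]
Here $\rp$ is a fixed smooth link supported on $[0,1]$, the range $\rho=\rho_n$ tends to $0$, and
$\lambda=\lambda_n\in(0,1]$ is a sparsity parameter. The precise conditions are Assumptions
\ref{as:M} and \ref{as:p}. The observer knows $d,\rp,\rho,\lambda$, but not $M$ or $\mu$. Put
\[
\Delta:=\lambda n\rho^d,\qquad \Lambda_k:=n\Delta\,\rho^{4k-4}.
\]
The average degree is of order $\Delta$, and the number of edges is of order $n\Delta$. In all four
theorems we assume that, for some known constant $\varsigma\in(0,1)$,
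\begin{equation}\label{eq:degree}
\Delta\ge n^{\varsigma}.
\end{equation}

\begin{theorem}\label{thm:knot}
Let $d=1$. If $\lambda n^2\rho^9\to\infty$, then there is an estimator which, for every real-analytic
closed curve $M\subset\R^3$ and every $\mu$, returns the knot type of $M$ up to mirror image with
probability tending to $1$. Otherwise there is no such estimator.

Moreover, any two knot types have real-analytic representatives whose graphs, under uniform sampling,
are at total variation distance $o(1)$ whenever $\lambda n^2\rho^9\to0$.
\end{theorem}

For $\lambda=1$ the threshold is $\rho=n^{-2/9}$, that is, average degree $n^{7/9}$. It is the third
member of an infinite sequence of thresholds. To describe them, write $M$ near $x$ as a graph over its
tangent space:
\begin{equation}\label{eq:chart}
\phi_x(t)=x+t+\psi_x(t),\qquad t\in T_xM,\quad \psi_x(t)\perp T_xM,\quad \psi_x(t)=O(\|t\|^2).
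\end{equation}

\begin{definition}
The {\em $j$-th form} of $M$ is
\[
B_j(x,v):=\Big\|\frac{d^j}{ds^j}\Big|_{s=0}\phi_x(sv)\Big\|^2,\qquad v\in T_xM.
\]
A {\em $k$-isometry} is a diffeomorphism between two submanifolds that preserves $B_1,\dots,B_k$.
\end{definition}

Thus $B_1$ is the Riemannian metric, and $B_2(x,v)=\|{\rm II}(v,v)\|^2$, where ${\rm II}$ is the second
fundamental form. On the unit tangent of a space curve with curvature $\kappa>0$ and torsion $\tau$, we
have $B_2=\kappa^2$ and $B_3=(\kappa')^2+\kappa^2\tau^2$. The next theorem says when two given
manifolds can be told apart. It needs no analyticity or genericity.

\begin{theorem}\label{thm:test}
Let $(M,\mu)$ and $(M',\mu')$ have dimension $d$. Suppose that $k$ is the least positive integer for
which no $k$-isometry $M\to M'$ carries $\mu$ to $\mu'$. Then the total variation distance between
$G(n,M,\mu)$ and $G(n,M',\mu')$ tends to $1$ if and only if $\Lambda_k\to\infty$. It tends to $0$ if
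$\Lambda_k\to0$.
\end{theorem}

Every $k$ occurs in every dimension; see Remark~\ref{rem:allk}. We turn to reconstruction. A {\em
compact family} is the set of images of a $C^\infty$-compact set of embeddings of one closed manifold in
$\R^N$. We say that {\em the embedding is recoverable} on a family $\cF$ if there is an estimator
$\widehat D$ such that, for every $M\in\cF$ and every $\mu$,
\[
\max_{u,v}\big|\widehat D(u,v)-\|X_u-X_v\|\big|\to0\quad\text{in probability}.
\]

\begin{theorem}\label{thm:embed}
Let $\cF$ be a countable union of compact families of $d$-manifolds in $\R^N$. Suppose that $k$ is the
least positive integer such that every $k$-isometry between members of $\cF$ preserves Euclidean
distances. Then the embedding is recoverable on $\cF$ if and only if $\Lambda_k\to\infty$.

In particular, it is recoverable on the family of all real-analytic $d$-manifolds in $\R^N$ if
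$\lambda n^2\rho^{4N-3d}\to\infty$. For $d=1$ and every $N\ge2$, this condition is also necessary.
\end{theorem}

So for curves with $\lambda=1$ the critical range is $n^{-2/(4N-3)}$. It depends on the ambient
dimension, which plays no role in \cite{HJM24}.

The positive statements all come from the following result, which answers Question B. Write $\gd$ for
geodesic distance, and put $b_j(x,y):=B_j(x,\exp_x^{-1}y)$ for nearby points $x,y$. The constant
$r_M>0$ is defined in Section~\ref{sec:def}.

\begin{theorem}\label{thm:forms}
Fix $k\ge1$. There is a polynomial-time algorithm that takes $G(n,M,\mu)$ and a parameter $h$, and
outputs numbers $\hd(u,v)$ and $\widehat b_j(u,v)$, $2\le j\le k$, with the following property. If $n$
is large and $\rho^{\varsigma/(300d)}\le h\le c$, then with probability at least
$1-C/n-Ch^{-3d-2}/\Lambda_k$,
\begin{enumerate}
\item $|\hd(u,v)-\gd(X_u,X_v)|\le Ch$ for all $u,v$;
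\item $|\widehat b_j(u,v)-b_j(X_u,X_v)|\le Ch$ whenever $\gd(X_u,X_v)\le r_M$.
\end{enumerate}
Here $c,C>0$ depend on $M,\mu,\rp,k,\varsigma$.
\end{theorem}

\begin{remark}
We count real arithmetic operations, eigendecompositions, and evaluations of $\rp$, its inverse, and its
derivatives. The exponent of the running time depends on $d,k,\varsigma$ and is large. The passage from
the forms to the embedding is by compactness, and we claim no rate for it; see
Remark~\ref{rem:table} for its cost.

The impossibility statements do not use \eqref{eq:degree}. If $\lambda=1$ and $d<4k-4$, then
\eqref{eq:degree} follows from $\Lambda_k\to\infty$. So for $\lambda=1$ the results on analytic curves
hold without it.
\end{remark}

\subsection{Related Work}
The closest work is \cite{HJM24}. We take from it the model, the use of fresh batches of vertices, and
the flipped bump, which is the starting point of our knot construction. Geodesic distances are
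recovered in \cite{HJM25,FMR25,HJM26a}, and these results include sparse graphs and unknown links. The
paper \cite{HJM26b} treats links that are informative only at short distances. It points out that long
distances are then unrecoverable in general, and recovers them for geodesic spaces. For hard thresholds,
Dubin, Gorski, and Michelen \cite{DGM26} recover the intrinsic metric down to bounded average degree.
Such intrinsic information cannot separate two embeddings of one Riemannian manifold. We know of no
earlier threshold for the extrinsic geometry.

That higher fundamental forms determine a nondegenerate submanifold is classical \cite[Chapter 7]{Spi},
and Lemma~\ref{lem:rigid} is a version of this fact. When coordinates are observed, the Frenet
curvatures can be read from local covariance matrices \cite{AV19}. Ghomi \cite{Gho07} proved that every
knot type has a smooth representative of constant curvature. We need analytic representatives of equal
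length, and construct them directly.

Statistically, the latent positions are incidental parameters in the sense of Neyman and Scott
\cite{NS48}. Their effect can be removed to any order when independent copies of the data are
available; see \cite{BJNW26} and the references there. We use this idea, but each pair of vertices is
observed only once. Our main technical step is to replace independent copies by edge-disjoint rigid
subgraphs. The preliminary estimates adapt spectral thresholding \cite{Cha15}, shortest paths as in
\cite{BSLT00}, and a dyadic argument in the spirit of \cite{Joh61}.

\subsection{Proof Sketch of Theorem~\ref{thm:forms}}
The $k$-th form changes the edge probabilities by about $\lambda\rho^{2k-2}$. With $n\Delta$ edges, the
squared signal-to-noise ratio is $\Lambda_k$. This gives the lower bounds, even for an observer who is
told the intrinsic position of every vertex.

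The difficulty is that the positions are unknown. Heuristically, a vertex can be located to within
$\Delta^{-1/2}$ in units of $\rho$, so substituting estimated positions causes a bias of order
$1/\Delta$. At the knot threshold with $\lambda=1$ this is $n^{-7/9}$, while the signal is only
$n^{-8/9}$.

We therefore look at a bounded number of vertices within range of each other. Up to negligible errors,
their edge probabilities depend on finitely many parameters: their positions, and the inner products of
the Taylor coefficients of $\psi_x$. There are many more pairs than parameters. We find disjoint sets
of pairs $E_1,E_2,\dots$ such that $E_{l+1}$ alone determines all the parameters that affect $E_l$.
Starting from a coarse estimate, we linearize using $E_1$, correct the error in the coefficients using
$E_2$, and continue in this way.

The result is a polynomial in the edge indicators. No pair is repeated in a monomial, so we can compute
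its expectation, and the bias is below any prescribed power of $\rho$. Each monomial is a forest, which
keeps the variance of the average of the right order even in sparse graphs.

\subsection{Structure of the paper}
Section~\ref{sec:def} fixes the assumptions and parameters. Section~\ref{sec:coarse} gives the coarse
estimates, Section~\ref{sec:forest} constructs the polynomial, and Section~\ref{sec:alg} proves
Theorem~\ref{thm:forms}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:global}
deduces the other three theorems. Appendix~\ref{app:geo} contains the differential geometry, and
Appendix~\ref{app:ex} the examples.

\section{Definitions and Parameters}\label{sec:def}

\subsection{Random Graph Model}
\begin{assumption}[Manifold and measure]\label{as:M}
$M\subset\R^N$ is a smooth compact connected embedded $d$-manifold without boundary. The probability
measure $\mu$ has a density with respect to volume that lies between two positive constants.
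\end{assumption}

\begin{assumption}[Link]\label{as:p}
The function $\rp:[0,\infty)\to[0,1)$ is smooth and vanishes on $[1,\infty)$. It satisfies $\rp'<0$ on
$(0,1)$, and either $\rp'(0)<0$ or $\rp''(0)<0$.
\end{assumption}

In particular, the inverse of $\rp|_{[0,3/4]}$ is H\"older continuous with exponent $1/2$.

Let $r_M$ be the largest $r\le1$ such that, for every $x$, the map $\exp_x$ is a diffeomorphism on the
open ball of radius $4r$, and its differential there shrinks no vector by a factor greater than $2$.
This radius is bounded below on compact families. Each $b_j$ is smooth on $\{\gd<4r_M\}$ and vanishes on
the diagonal.

\subsection{Parameters and Events}
Throughout, $n$ is large. The constants $c,C$ may change from line to line, and depend only on the
manifolds and measures involved and on $\rp,k,\varsigma$. Put
\[
\nu:=n\rho^d=\Delta/\lambda,\qquad \eta:=\rho^{\varsigma/(100d)},\qquad \varepsilon:=\eta^{10d},\qquad
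m:=\lceil200dk/\varsigma\rceil.
\]
Since $\nu\ge1$, we have $n\ge\rho^{-d}$, and so $\Delta\ge\rho^{-\varsigma d}$. Hence
\begin{equation}\label{eq:par}
\varepsilon\ge\varepsilon^d\ge\Delta^{-1/10},\qquad \rho^m\le\eta^m\le\rho^{2k}.
\end{equation}
We mostly work in units of $\rho$, and write
\[
Y_v:=X_v/\rho,\qquad s_{uv}:=\|Y_u-Y_v\|,\qquad g_{uv}:=\gd(X_u,X_v)/\rho.
\]
The part of $M$ within distance $2\rho$ of $x$ lies in the chart \eqref{eq:chart}, and
$s_{uv}\le g_{uv}\le s_{uv}+C\rho^2$ whenever $s_{uv}\le2$.

Split the vertices into three nearly equal parts. Each pair of vertices avoids one of the parts. Running
the algorithm three times, it is therefore enough to prove Theorem~\ref{thm:forms} for $u,v\in V$, where
$V$ is the complement of one part $V_0$. Divide $V_0$ into $2\lceil50/\varsigma\rceil+1$ nearly equal
{\em batches}.

The {\em net event} is the event that, for $U=V$ and for every batch $U$,
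\begin{equation}\label{eq:net}
c\nu r^d\le|\{v\in U:\|Y_v-y\|<r\}|\le C\nu r^d
\qquad\text{for all }y\in\rho^{-1}M\text{ and }\varepsilon\le r\le1/\rho.
\end{equation}
The upper bound is trivial for larger $r$. Since $\nu\varepsilon^d\ge n^{0.9\varsigma}$, Chernoff's
bound for dyadic radii and centers in an $\varepsilon/10$-net shows that this event has probability
$1-n^{-\omega(1)}$. In Sections~\ref{sec:coarse}--\ref{sec:alg} we condition on latent points that
satisfy it.

\section{Coarse distances and directions}\label{sec:coarse}

This section uses only the pairs that meet $V_0$, so the edges inside $V$ remain unexamined.

\begin{proposition}\label{prop:coarse}
One can compute symmetric numbers $\widehat s_{uv}$ such that, with probability at least $1-Cn^{-3}$,
\begin{equation}\label{eq:coarse}
\big|\widehat s_{uv}-\min\{s_{uv},3/4\}\big|\le\eta\qquad\text{for all }u,v\in V.
\end{equation}
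\end{proposition}

Fix a batch $U$, and let $A$ be the adjacency matrix of the graph induced on it. Let $\Pi$ be the
orthogonal projection onto the eigenspaces of $A$ with eigenvalues at least $2\Delta^{2/3}$ in absolute
value. For $u\in V$, let $a_u\in\{0,1\}^U$ list the neighbors of $u$ in $U$. Put
$f_u:=\Pi a_u/\lambda$ and $p_u:=(\rp(s_{ui}))_{i\in U}$.

\begin{lemma}\label{lem:row}
For each $u\in V$, we have $\|f_u-p_u\|^2\le C\varepsilon^2\nu$ with probability at least
$1-C\Delta^{-1/10}$.
\end{lemma}

\begin{proof}
Let $W:=(\lambda\rp(s_{ii'}))_{i,i'\in U}$ and $Z:=A-W$. The matrix Bernstein inequality \cite{Tro12}
says that independent centered symmetric matrices $Z_i$, of size at most $n$ and norm at most $1$,
satisfy $\mathbb P\{\|\sum Z_i\|\ge t\}\le2n\exp(-t^2/(2v+2t/3))$, where $v=\|\sum\E Z_i^2\|$. For the
off-diagonal part of $Z$ we have $v\le C\Delta$ by \eqref{eq:net}, and the diagonal part has norm at
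most $1$. So $\|Z\|\le\Delta^{2/3}$ with probability $1-n^{-\omega(1)}$. Condition on such an $A$.

\smallskip\noindent\underline{Bias.}
Let $q$ be the uniform probability vector on $\{i\in U:s_{ui}<\varepsilon\}$. Then
$\|q\|\le C(\nu\varepsilon^d)^{-1/2}$. The vector $p_u-Wq/\lambda$ has at most $C\nu$ nonzero entries,
each of size at most $C\varepsilon$. Also $\|(I-\Pi)W\|\le3\Delta^{2/3}$. By \eqref{eq:par},
\[
\|(I-\Pi)p_u\|\le C\big(\varepsilon+\Delta^{-1/3}\varepsilon^{-d/2}\big)\sqrt\nu\le C\varepsilon\sqrt\nu.
\]

\smallskip\noindent\underline{Noise.}
For $r\ge1$ let $I_r$ be the coordinate projection onto $\{i:s_{ui}<r\}$, and let $t_r$ be the Frobenius
norm $\|I_r\Pi\|_F$. All edges have length less than $1$, so $I_rA=I_rW+I_rZI_{r+1}$. Moreover
$\|I_rW\|_F\le Cr^{d/2}\Delta$ by \eqref{eq:net}. By the definition of $\Pi$,
\[
t_r\le\frac{\|I_rA\Pi\|_F}{2\Delta^{2/3}}\le Cr^{d/2}\Delta^{1/3}+\frac12t_{r+1}.
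\]
As $t_r\le\sqrt n$ for all $r$, iteration gives $t_1\le C\Delta^{1/3}$.

The vector $\xi:=a_u-\lambda p_u$ is independent of $A$. Its entries are independent and centered, with
variance at most $\lambda$, and they vanish unless $s_{ui}<1$. Thus
$\E\|\Pi\xi\|^2\le\lambda t_1^2\le C\lambda\Delta^{2/3}$. By Markov's inequality,
$\|\Pi\xi/\lambda\|^2>\varepsilon^2\nu$ with probability at most
$C\Delta^{-1/3}\varepsilon^{-2}\le C\Delta^{-1/10}$. Finally,
$f_u-p_u=\Pi\xi/\lambda-(I-\Pi)p_u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
Fix $u,v$ and a batch $U$, and suppose that the bound of Lemma~\ref{lem:row} holds for both vertices.
Put $\delta:=\eta^5$, so that $\varepsilon=\delta^{2d}$. Call $i\in U$ {\em bad} if
$|f_u(i)-p_u(i)|>\delta$ or $|f_v(i)-p_v(i)|>\delta$. There are at most
$C\nu\varepsilon^2/\delta^2\le C\nu\delta^{d+1}$ bad vertices.

The set $U_u:=\{i:f_u(i)\ge\rp(0)-2\delta\}$ contains every $i$ that is not bad and has
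$s_{ui}<c\delta$. So $|U_u|\ge c\nu\delta^d$, and most members of $U_u$ are not bad. Those members have
$\rp(s_{ui})\ge\rp(0)-3\delta$, and hence $s_{ui}\le C\sqrt\delta$. The median of $f_v$ on $U_u$ is
therefore $\rp(s_{uv})+O(\sqrt\delta)$. Truncate it to $[\rp(3/4),\rp(0)]$ and apply $\rp^{-1}$. The
result is within $C\delta^{1/4}\le\eta$ of $\min\{s_{uv},3/4\}$.

Different batches give independent estimates, each failing with probability at most
$Cn^{-\varsigma/10}$. Let $\widehat s_{uv}$ be their median. It fails with probability at most
$Cn^{-5}$, and we take a union bound over $u,v$.
\end{proof}

From now on we also condition on the pairs that meet $V_0$, and assume \eqref{eq:coarse}. Form a
weighted graph on $V$ by joining $u,v$ when $\widehat s_{uv}\le1/2$, with weight
$\widehat s_{uv}+2\eta$. Let $\widehat g$ be its path metric. Then
\begin{equation}\label{eq:geod}
g_{uv}\le\widehat g_{uv}\le(1+C\eta)g_{uv}+C\eta.
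\end{equation}
The first inequality holds for every edge, and hence for every pair. For the second, cut a shortest
geodesic into at most $4g_{uv}+1$ arcs of length at most $1/4$, and replace each cut point by a vertex
within distance $\varepsilon$. Each arc becomes an edge whose weight exceeds the length of the arc by at
most $C\eta$. We set $\hd:=\rho\,\widehat g$. Then $|\hd(u,v)-\gd(X_u,X_v)|\le C\eta$, which proves
part (1) of Theorem~\ref{thm:forms}.

Shortest paths also tell us in which direction a distant vertex lies.

\begin{lemma}\label{lem:dir}
Let $u,v\in V$ with $g_{uv}\ge1$. Let $w=w(u,v)$ be the first vertex with $\widehat g_{uw}\ge1/8$ on a
shortest weighted path from $u$ to $v$. Then $0.1\le s_{uw}\le0.65$. If $\gd(X_u,X_v)\le1.5\,r_M$, then
the angle between $\exp_{X_u}^{-1}X_w$ and $\exp_{X_u}^{-1}X_v$ is at most $C\sqrt\eta\log(1/\rho)$.
\end{lemma}

\begin{proof}
Every weight is at most $0.51$, so the first claim follows from \eqref{eq:geod}. Put $w_0:=w$. Let
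$w_{i+1}$ be the first vertex of the path with $\widehat g_{uw_{i+1}}\ge2\widehat g_{uw_i}$, or $v$ if
there is none. We reach $v$ in at most $C\log(1/\rho)$ steps, and
$\widehat g_{uw_i}\le\widehat g_{uw_{i+1}}\le7\widehat g_{uw_i}$ at each step.

Write $x=g_{uw_i}$, $y=g_{uw_{i+1}}$, $z=g_{w_iw_{i+1}}$, and let $\alpha$ be the angle of this triangle
at $X_u$. By \eqref{eq:geod}, $x$ and $y$ are comparable and $x+z\le\widehat g_{uw_{i+1}}\le(1+C\eta)y$.
Hence $z^2\le(y-x)^2+C\eta xy$.

On the other hand, $X_{w_i}$ and $X_{w_{i+1}}$ are less than $2r_M$ from $X_u$. So a shortest geodesic
between them stays in the ball of radius $4r_M$ about $X_u$. By Gauss's lemma and the definition of
$r_M$, the metric on this ball dominates the cone metric $dr^2+\frac14r^2d\omega^2$ in polar
coordinates. Hence $z^2\ge(y-x)^2+2xy(1-\cos(\alpha/2))$. It follows that $\alpha\le C\sqrt\eta$, and we
sum over $i$.
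\end{proof}

\section{Polynomials supported on forests}\label{sec:forest}

This section is deterministic and involves only $\rp$, $d$, and $m$. Choose distinct points
$z_0,\dots,z_L\in\R^d$ of norm at most $1/20$, and a partition of $\{0,\dots,L\}$ into blocks
$S_1,\dots,S_m$, such that
\begin{itemize}
\item no nonzero polynomial of degree at most $m$ vanishes on all the points of a block;
\item $0,\dots,d\in S_1$, the point $z_0$ is the origin, and $z_i={\bf e}_i/20$ for $1\le i\le d$.
\end{itemize}
Here ${\bf e}_1,\dots,{\bf e}_d$ is the standard basis. Disjoint small grids, with $z_0,\dots,z_d$ added
to the first, will do.

A {\em parameter} is a tuple $\theta=(H,t_0,\dots,t_L)$. Here $H$ is a symmetric matrix indexed by the
multi-indices $\alpha$ with $2\le|\alpha|\le m$, and the points $t_i\in\R^d$ are normalized by
\begin{equation}\label{eq:gauge}
t_0=0,\qquad t_i\in{\rm span}({\bf e}_1,\dots,{\bf e}_i)\quad(1\le i\le d).
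\end{equation}
For a pair $e=\{i,i'\}$ put
\[
D_e(\theta):=\|t_i-t_{i'}\|^2+\sum_{\alpha,\beta}H_{\alpha\beta}\,
(t_i^\alpha-t_{i'}^\alpha)(t_i^\beta-t_{i'}^\beta),\qquad
P_e(\theta):=\rp\big(\sqrt{D_e(\theta)}\big).
\]
These functions are smooth near $\theta_*:=(0,z_0,\dots,z_L)$. Let $E_l$ be the set of pairs inside
$S_1\cup\dots\cup S_l$ that meet $S_l$. Let $\theta^{(l)}$ consist of $H$ and the $t_i$ with
$i\in S_1\cup\dots\cup S_l$.

If $e_1\in E_1,\dots,e_l\in E_l$, then each of these pairs has an endpoint that lies on none of the
earlier ones. So the pairs are distinct and form a forest.

\begin{proposition}\label{prop:forest}
There is a neighborhood $\mathcal O$ of $\theta_*$ with the following property. For all $\alpha,\beta$
there are bounded functions $c_{e_1\dots e_l}$ on $\mathcal O$ such that the polynomial
\[
Q^{\alpha\beta}(\widehat\theta;y):=\sum_{l=0}^{m-1}\ \sum_{e_1\in E_1,\dots,e_l\in E_l}
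c_{e_1\dots e_l}(\widehat\theta)\prod_{i=1}^l\big(y_{e_i}-P_{e_i}(\widehat\theta)\big)
\]
satisfies $|Q^{\alpha\beta}(\widehat\theta;P(\theta))-H_{\alpha\beta}|\le C\|\theta-\widehat\theta\|^m$
for all $\theta=(H,t)$ and $\widehat\theta$ in $\mathcal O$.
\end{proposition}

We first show that each $E_l$ is infinitesimally rigid.

\begin{lemma}\label{lem:imm}
The map $\theta^{(l)}\mapsto(P_e(\theta))_{e\in E_l}$ has injective differential at $\theta_*^{(l)}$.
\end{lemma}

\begin{proof}
Since $\rp'\ne0$ on $(0,1)$, we may replace $P_e$ by $D_e$. A vector $(\dot H,\xi)$ in the kernel
satisfies
\begin{equation}\label{eq:flex}
2\langle z_i-z_{i'},\xi_i-\xi_{i'}\rangle+\sum_{\alpha,\beta}\dot H_{\alpha\beta}\,
(z_i^\alpha-z_{i'}^\alpha)(z_i^\beta-z_{i'}^\beta)=0
\end{equation}
for $\{i,i'\}\in E_l$, and trivially for $i=i'$. For $2\le|\alpha|\le m$, choose weights $w_{\alpha,i}$
such that $\sum_{i\in S_l}w_{\alpha,i}z_i^\beta={\bf1}(\alpha=\beta)$ for all $|\beta|\le m$. These
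weights annihilate affine functions.

Multiply \eqref{eq:flex} by $w_{\alpha,i}w_{\beta,i'}$ and sum over $i,i'\in S_l$. Each of the four
products in the first term sums to zero, and the second term gives $-2\dot H_{\alpha\beta}$. So
$\dot H=0$.

Now \eqref{eq:flex} says that $\xi$ preserves to first order all distances within the block $S_l$, whose
points affinely span $\R^d$. So $\xi$ agrees on $S_l$ with an infinitesimal rigid motion. Each point of
an earlier block is paired with all of $S_l$, and therefore follows the same motion. By
\eqref{eq:gauge}, this motion fixes the origin and its skew-symmetric matrix is triangular. Hence it is
zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forest}]
By Lemma~\ref{lem:imm}, some of the functions $P_e$ with $e\in E_l$ form local coordinates for
$\theta^{(l)}$. Let $R(\theta,\widehat\theta)$ be smooth near $(\theta_*,\theta_*)$, and suppose that it
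depends on $\theta$ only through $\theta^{(l)}$. Integrating along a segment in these coordinates gives
\[
R(\theta,\widehat\theta)=R(\widehat\theta,\widehat\theta)
+\sum_{e\in E_l}\big(P_e(\theta)-P_e(\widehat\theta)\big)R_e(\theta,\widehat\theta).
\]
Each $R_e$ is smooth and depends on $\theta$ only through $\theta^{(l)}$, and so only through
$\theta^{(l+1)}$.

Apply this identity to $R=H_{\alpha\beta}$ with $l=1$, then to each $R_{e_1}$ with $l=2$, and so on up to
$l=m$. Put $c_{e_1\dots e_l}(\widehat\theta):=R_{e_1\dots e_l}(\widehat\theta,\widehat\theta)$. The
remaining terms have bounded coefficients and $m$ factors, each of size
$O(\|\theta-\widehat\theta\|)$.
\end{proof}

By the chain rule, the coefficients are fixed rational expressions in $\widehat\theta$ and the
derivatives of $P$ at $\widehat\theta$. They can thus be computed in a bounded number of operations.

\section{The algorithm and Proof of Theorem~\ref{thm:forms}}\label{sec:alg}

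Fix a small constant $\sigma>0$, depending only on the choices made in Section~\ref{sec:forest}. A tuple
$T=(v_0,\dots,v_L)$ of distinct vertices of $V$ is {\em admissible} if
$\big|\widehat s_{v_iv_{i'}}-\|z_i-z_{i'}\|\big|\le\sigma$ for all $i\ne i'$. We identify a pair
$e=\{i,i'\}$ with $\{v_i,v_{i'}\}$.

\subsection{One tuple}
Let $T$ be admissible and put $x:=X_{v_0}$. Let $t_i$ be the projection of $Y_{v_i}-Y_{v_0}$ to $T_xM$.
By \eqref{eq:chart},
\[
Y_{v_i}-Y_{v_0}=t_i+\sum_{2\le|\alpha|\le m}\rho^{|\alpha|-1}
\frac{\partial^\alpha\psi_x(0)}{\alpha!}\,t_i^\alpha+O(\rho^m).
\]
In particular $\|t_i-t_{i'}\|^2=s_{v_iv_{i'}}^2+O(\rho^2)$. As $\sigma$ is small, $t_1,\dots,t_d$ are
linearly independent. We identify $T_xM$ with $\R^d$ by their Gram--Schmidt basis, so that
\eqref{eq:gauge} holds. The {\em true parameter} of $T$ is $\theta_T:=(H,t)$, where
\[
H_{\alpha\beta}:=\frac{\rho^{|\alpha|+|\beta|-2}}{\alpha!\,\beta!}
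\big\langle\partial^\alpha\psi_x(0),\partial^\beta\psi_x(0)\big\rangle=O(\rho^2).
\]
For every pair $e$, every $\omega\in\R^d$, and $2\le j\le k$, we have
\begin{equation}\label{eq:true}
\rp(s_e)=P_e(\theta_T)+O(\rho^m),\qquad
(j!)^2\sum_{|\alpha|=|\beta|=j}H_{\alpha\beta}\,\omega^{\alpha+\beta}=\rho^{2j-2}B_j(x,\omega).
\end{equation}

The points $t_1,\dots,t_d$ are obtained from the squared distances among $t_0,\dots,t_d$ by a Cholesky
factorization. Any other point of $\R^d$ is then obtained from its squared distances to $t_0,\dots,t_d$
by solving a linear system. Both steps are smooth when $t_0,\dots,t_d$ are near $z_0,\dots,z_d$.
Applying them to the numbers $\widehat s^{\,2}$ gives points $\widehat t_i=t_i+O(\eta)$. Put
$\widehat\theta_T:=(0,\widehat t\,)$. Then $\|\widehat\theta_T-\theta_T\|\le C\eta$, and both parameters
lie in $\mathcal O$ if $\sigma$ is small enough.

Let $A_e$ be the indicator that $e$ is an edge of the graph. For a unit vector $\omega\in\R^d$, define
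\[
Q_j(T,\omega):=(j!)^2\sum_{|\alpha|=|\beta|=j}\omega^{\alpha+\beta}\,
Q^{\alpha\beta}\big(\widehat\theta_T;(A_e/\lambda)_e\big).
\]
Under our conditioning, the admissible tuples and their $\widehat\theta_T$ are fixed, and the indicators
$A_e$ inside $V$ are independent.

\begin{lemma}\label{lem:mv}
Let $\cT$ be a nonempty set of admissible tuples, and let $(\omega_T)_{T\in\cT}$ be unit vectors, all
chosen without examining the edges inside $V$. For $2\le j\le k$,
\[
\E Q_j(T,\omega_T)=\rho^{2j-2}B_j(X_{v_0},\omega_T)+O(\rho^{2k}),\qquad
{\rm Var}\Big(\frac1{|\cT|}\sum_{T\in\cT}Q_j(T,\omega_T)\Big)\le\frac{C\nu^L}{|\cT|\,\Delta}.
\]
\end{lemma}

\begin{proof}
No monomial repeats a pair, so taking the expectation replaces $A_e/\lambda$ by $\rp(s_e)$. The first
claim now follows from \eqref{eq:true}, Proposition~\ref{prop:forest}, and \eqref{eq:par}.

Put $\zeta_e:=A_e/\lambda-\rp(s_e)$. For a set $J$ of pairs in $V$, put $\zeta_J:=\prod_{e\in J}\zeta_e$.
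These products are orthogonal, and $\E\zeta_J^2\le\lambda^{-|J|}$. The variable
$Q_j(T,\omega_T)-\E Q_j(T,\omega_T)$ is a combination, with bounded coefficients, of the $\zeta_J$ for
nonempty forests $J$ on the vertices of $T$.

Let $N_J$ be the number of tuples in $\cT$ that contain all vertices of the forest $J$. The forest has
at least $|J|+1$ vertices. By \eqref{eq:net}, each remaining vertex of the tuple can be chosen in at most
$C\nu$ ways. So $N_J\le C\nu^{L-|J|}$, and
\[
N_J\lambda^{-|J|}\le C\nu^L\Delta^{-|J|}\le C\nu^L/\Delta.
\]
Also $\sum_JN_J\le C|\cT|$. The variance is at most $C|\cT|^{-2}\sum_JN_J^2\lambda^{-|J|}$, and the second
claim follows.
\end{proof}

\subsection{Averaging over a window}
After computing $\widehat s$ and $\hd$, the algorithm proceeds as follows.
\begin{enumerate}
\item Choose a maximal set $\mathcal N\subseteq V$ whose pairwise $\hd$-distances exceed $h$. For
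$o\in\mathcal N$, let $\cT_o$ be the set of admissible tuples with $\hd(v_0,o)\le h$.
\item Let $o,o'\in\mathcal N$. If $\hd(o,o')\le3h$, set $\widehat b_j(o,o'):=0$. Otherwise, for each
$T\in\cT_o$ take the vertex $w=w(v_0,o')$ of Lemma~\ref{lem:dir}. Compute its coordinates $\widehat t_w$
from $\widehat s_{wv_0},\dots,\widehat s_{wv_d}$ as above, and put
$\omega_T:=\widehat t_w/\|\widehat t_w\|$. Set
\[
\widehat b_j(o,o'):=\hd(o,o')^{2j}\,\rho^{2-2j}\,\frac1{|\cT_o|}\sum_{T\in\cT_o}Q_j(T,\omega_T).
\]
\item For $u,v\in V$, output $\widehat b_j(u,v):=\widehat b_j(o,o')$, where $o$ and $o'$ are the points of
$\mathcal N$ nearest to $u$ and $v$ in the metric $\hd$.
\end{enumerate}
There are at most $n^{L+1}$ tuples, so the running time is polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:forms}]
It remains to prove part (2). The hypothesis on $h$ says that $h\ge\eta^{1/3}$. So the latent points of
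$\mathcal N$ are $h/2$-separated, and $|\mathcal N|\le Ch^{-d}$.

We claim that $|\cT_o|\ge cnh^d\nu^L$. By \eqref{eq:net}, there are at least $cnh^d$ choices of $v_0$.
Given $v_0$, identify $T_{X_{v_0}}M$ isometrically with $\R^d$. For $1\le i\le L$, choose $v_i$ with
$Y_{v_i}$ within $\sigma/4$ of $\rho^{-1}\phi_{X_{v_0}}(\rho z_i)$. There are at least $c\nu$ choices for
each $i$, and every such tuple is admissible. This proves the claim.

By Lemma~\ref{lem:mv},
\[
{\rm Var}\,\widehat b_j(o,o')\le\frac{C\rho^{4-4j}}{nh^d\Delta}\le\frac C{h^d\Lambda_k}.
\]
By Chebyshev's inequality and a union bound, all the $\widehat b_j(o,o')$ are within $h$ of their means,
except with probability $Ch^{-3d-2}/\Lambda_k$.

Now let $\gd(X_u,X_v)\le r_M$, and let $o,o'$ be as in the last step of the algorithm. If
$\hd(o,o')\le3h$, then $b_j(X_u,X_v)=O(h)$ and we are done. Otherwise, each $T\in\cT_o$ has
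$h\le\gd(X_{v_0},X_{o'})\le r_M+3h$, so Lemma~\ref{lem:dir} applies.

The distances from $Y_w$ to $Y_{v_0},\dots,Y_{v_d}$ are less than $3/4$. By \eqref{eq:coarse},
$\widehat t_w$ is therefore within $C\eta$ of the projection of $Y_w-Y_{v_0}$ to the tangent space. That
projection is $\rho^{-1}\exp_{X_{v_0}}^{-1}X_w+O(\rho)$, and its norm is bounded below. So $\omega_T$
differs from the direction of $\exp_{X_{v_0}}^{-1}X_{o'}$ by at most $C\sqrt\eta\log(1/\rho)\le Ch$.

Finally, $\hd(o,o')=\gd(X_{v_0},X_{o'})+O(h)$, and $B_j$ is homogeneous of degree $2j$. So
Lemma~\ref{lem:mv} gives
\[
\hd(o,o')^{2j}\rho^{2-2j}\,\E Q_j(T,\omega_T)=b_j(X_{v_0},X_{o'})+O(h)=b_j(X_u,X_v)+O(h).
\]
Averaging over $T\in\cT_o$ completes the proof.
\end{proof}

\section{The lower bound}\label{sec:lower}

The following bound holds even if the latent points are revealed.

\begin{proposition}\label{prop:lower}
Let $k\ge2$, and let $F:M\to M'$ be a $(k-1)$-isometry. Let $X=(X_v)$ be sampled from $\mu$. Generate $G$
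from the points $X_v$, and $G'$ from the points $F(X_v)$. Then the total variation distance between
$(X,G)$ and $(X,G')$ is at most $(1-e^{-C\Lambda_k})^{1/2}$.
\end{proposition}

\begin{proof}
Put $s'_{uv}:=\|F(X_u)-F(X_v)\|/\rho$. Since $F$ is bi-Lipschitz, the pair $u,v$ has probability zero in
both graphs unless $s_{uv}\le C$. In that case Lemma~\ref{lem:chord} gives
$|s'_{uv}-s_{uv}|\le C\rho^{2k-2}$.

The function $\sqrt\rp$ is Lipschitz, because $\rp$ extends to a nonnegative function $f\in C_c^2(\R)$,
and such a function satisfies $(f')^2\le2f\|f''\|_\infty$. Also $1-\lambda\rp\ge1-\rp(0)>0$. So, given
$X$, the Hellinger affinity of the two edge indicators is $1-\mathsf h_{uv}$, where
\[
0\le\mathsf h_{uv}\le C\lambda\rho^{4k-4}\,{\bf1}(s_{uv}\le C).
\]
We have $\mathbb P\{s_{uv}\le C\}=O(\rho^d)$. By Jensen's inequality, the affinity of the joint laws is
\[
\E\prod_{u<v}(1-\mathsf h_{uv})\ge\exp\Big(-2\sum_{u<v}\E\,\mathsf h_{uv}\Big)\ge e^{-C\Lambda_k}.
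\]
Two laws with affinity $a$ are at total variation distance at most $\sqrt{1-a^2}$.
\end{proof}

\section{From the forms to the embedding}\label{sec:global}

A {\em configuration} is a manifold $M$ together with finitely many points $x_v\in M$. It {\em fits} the
data $(\hd,\widehat b_2,\dots,\widehat b_k)$ with tolerance $\vartheta$ if
\begin{itemize}
\item the points $x_v$ are $\vartheta$-dense in $M$;
\item $|\hd(u,v)-\gd(x_u,x_v)|\le\vartheta$ for all $u,v$;
\item $|\widehat b_j(u,v)-b_j(x_u,x_v)|\le\vartheta$ whenever $2\le j\le k$ and $\gd(x_u,x_v)\le r_M$.
\end{itemize}

\begin{lemma}\label{lem:limit}
For each $n$, let $(M_n,(x_v))$ and $(M'_n,(x'_v))$ fit the same data with tolerance $\vartheta_n\to0$.
Suppose that the $M_n$ lie in one compact family, and likewise the $M'_n$. Then, along a subsequence,
$M_n$ and $M'_n$ converge smoothly to members $M$ and $M'$ of these families, and the sets
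$\{(x_v,x'_v)\}$ converge in Hausdorff distance to the graph of a $k$-isometry $M\to M'$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the embeddings and the sets of pairs converge. The limit set projects
onto both $M$ and $M'$, and it matches geodesic distances exactly. So it is the graph of a
distance-preserving bijection $F$. By the Myers--Steenrod theorem, such a bijection is a smooth
Riemannian isometry.

The radii $r_{M_n}$ and $r_{M'_n}$ are bounded below, and the functions $b_j$ converge uniformly near the
diagonal. So $F$ preserves $b_2,\dots,b_k$ near the diagonal. Since
$F\circ\exp_x=\exp_{F(x)}\circ\,dF$ and $B_j$ is homogeneous, $F$ preserves $B_2,\dots,B_k$.
\end{proof}

When $\Lambda_k\to\infty$, we run the algorithm with $h:=\max\{\eta^{1/3},\Lambda_k^{-1/(3d+3)}\}$ and use
the tolerance $\sqrt h\to0$. By Theorem~\ref{thm:forms} and \eqref{eq:net}, the true configuration then
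fits with probability tending to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Suppose that $\Lambda_k\to\infty$. Choose $\delta_n\to0$ so slowly that, in both models, the empirical
measure of the latent points is within $\delta_n$ of the sampling measure in bounded-Lipschitz distance
with probability tending to $1$. Decide in favor of $M'$ if some configuration on $M'$ fits and has
empirical measure within $\delta_n$ of $\mu'$. Under $(M',\mu')$ this decision is made with probability
tending to $1$.

Under $(M,\mu)$, consider the outcomes in which the true configuration fits and has empirical measure
within $\delta_n$ of $\mu$. Suppose that the test errs on such an outcome for infinitely many $n$. Then
Lemma~\ref{lem:limit} gives a $k$-isometry $F$. A subsequential limit of the empirical measures of the
pairs $(X_v,x'_v)$ is supported on the graph of $F$ and has marginals $\mu$ and $\mu'$. So $F$ carries
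$\mu$ to $\mu'$, a contradiction. Thus the total variation distance tends to $1$.

If $k=1$, then $\Lambda_k\to\infty$ by \eqref{eq:degree}. If $k\ge2$, some $(k-1)$-isometry carries $\mu$
to $\mu'$, and the other claims follow from Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Suppose that $\Lambda_k\to\infty$, and write $\cF=\bigcup_i\cF_i$ with each $\cF_i$ compact. The estimator
takes the least $i$ for which some configuration on a member of $\cF_i$ fits. It selects one such
configuration $(\widehat M,(\widehat x_v))$ and returns
$\widehat D(u,v):=\|\widehat x_u-\widehat x_v\|$. If nothing fits, the output is arbitrary.

Let $M\in\cF_{i_0}$, and take any sequence of outcomes, with $n\to\infty$, in which the true configuration
fits. Then $i\le i_0$, so $i$ is constant along a subsequence and Lemma~\ref{lem:limit} applies. The
resulting $k$-isometry preserves Euclidean distances, so it extends to an isometry of $\R^N$. Along a
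further subsequence, therefore, the maximal error of $\widehat D$ tends to $0$, and $\widehat M$ converges
smoothly to a congruent copy of $M$.

Since the sequence of outcomes was arbitrary, the embedding is recoverable. The same argument shows that
\begin{equation}\label{eq:isotopy}
\mathbb P\{\widehat M\text{ is isotopic to }M\text{ or to its mirror image}\}\to1.
\end{equation}

Now suppose that $\Lambda_k$ is bounded along a subsequence. Then $k\ge2$, and some $(k-1)$-isometry $F$
between members of $\cF$ changes a Euclidean distance. With probability tending to $1$, it changes the
distance between two latent points by at least a fixed constant. If $\widehat D$ were consistent on both
manifolds, comparing it with $\|X_u-X_v\|$ would distinguish the two laws in
Proposition~\ref{prop:lower} with vanishing error. That proposition rules this out.

The real-analytic $d$-manifolds in $\R^N$ form a countable union of compact families by
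Lemma~\ref{lem:sigma}. For this family $k\le N-d+1$ by Lemma~\ref{lem:rigid}, and
$\Lambda_{N-d+1}=\lambda n^2\rho^{4N-3d}$. For $d=1$ we have $k=N$ by Proposition~\ref{prop:curves}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knot}]
Here $\Lambda_3=\lambda n^2\rho^9$. The positive statement is \eqref{eq:isotopy} for analytic curves in
$\R^3$. By Proposition~\ref{prop:knots}, any two knot types have analytic representatives that are related
by a $2$-isometry. This map preserves the uniform measure, so the other statements follow from
Proposition~\ref{prop:lower} with $k=3$.
\end{proof}

\begin{remark}\label{rem:table}
For one compact family and a fixed target accuracy, Lemma~\ref{lem:limit} shows that a fixed tolerance
suffices. One may then keep only a $\hd$-net of bounded size and round its data. The fitting step becomes
a lookup in a finite table that depends on the family and the accuracy, but not on $n$. In this sense the
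whole reconstruction takes polynomial time.
\end{remark}

\section{Open Problems}
\begin{enumerate}
\item \textbf{Small degree.} The size of our tuples grows as $\varsigma\to0$. Does Theorem~\ref{thm:test}
hold at polylogarithmic degree, or at large constant degree when $d\ge2$?
\item \textbf{Rates.} Just above the threshold, is the optimal error for the Euclidean distances of order
$\Lambda_k^{-1/2}$ on nondegenerate manifolds?
\item \textbf{Step functions.} Both of our bounds use the smoothness of $\rp$. What are the thresholds when
$\rp$ has jumps?
\end{enumerate}

\appendix

\section{Higher-order isometries}\label{app:geo}

For a diffeomorphism $F:M\to M'$, put $E(x,y):=\|F(x)-F(y)\|^2-\|x-y\|^2$. Primes in this appendix refer
to $M'$.

\begin{lemma}\label{lem:chord}
The map $F$ is a $k$-isometry if and only if $E(x,y)=O(\|x-y\|^{2k+2})$.
\end{lemma}

\begin{proof}
Suppose that $E=O(\|x-y\|^{2k})$, as is always the case for $k=1$. In the chart $\phi_x$, the Taylor series
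of $E(s,t)$ at $(0,0)$ begins with $R_x(s-t)$, where $R_x$ is a homogeneous polynomial of degree $2k$. We
claim that
\begin{equation}\label{eq:BR}
B'_k(F(x),dF\,v)-B_k(x,v)=\tfrac12(-1)^{k+1}(2k)!\,R_x(v).
\end{equation}
This is immediate for $k=1$. For $k\ge2$ the map $F$ is a Riemannian isometry, and we identify the tangent
spaces by $dF$. The tangential component of $F(\phi_x(t))-F(x)$ is then
\[
t-\tfrac12\nabla_sE(0,t)=t+O(\|t\|^{2k-1}).
\]
As $2k-1>k$, the maps $F\circ\phi_x$ and $\phi'_{F(x)}$ have the same derivatives at $0$ up to order $k$.
Differentiating $E(av,bv)$ at $a=b=0$, $k$ times in each of the real variables $a$ and $b$, gives
\eqref{eq:BR}.

So $F$ preserves $B_k$ if and only if every $R_x$ vanishes. In that case the next Taylor term is an odd
polynomial in $s-t$, and it vanishes because $E$ is symmetric. The lemma follows by induction on $k$.
\end{proof}

\begin{lemma}\label{lem:rigid}
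Let $M,M'\subset\R^N$ be real-analytic $d$-manifolds, and let $k=N-d+1$. Then every $k$-isometry
$F:M\to M'$ preserves Euclidean distances.
\end{lemma}

\begin{proof}
Let $\iota$ be a local parametrization of $M$, and put $\iota':=F\circ\iota$. Differentiating $E$ on the
diagonal and using Lemma~\ref{lem:chord}, we get
\begin{equation}\label{eq:gram}
\langle\partial^\alpha\iota,\partial^\beta\iota\rangle
=\langle\partial^\alpha\iota',\partial^\beta\iota'\rangle
\qquad\text{for }|\alpha|,|\beta|\ge1,\quad|\alpha|+|\beta|\le2k+1.
\end{equation}
Let $O_j$ be the span of the $\partial^\alpha\iota$ with $1\le|\alpha|\le j$, and define $O'_j$ likewise.
Restrict to a connected open set on which these spaces have constant dimension for all $j\le k+1$.

Since $\dim O_1=d$ and $\dim O_{k+1}\le N<d+k$, we have $O_{j+1}=O_j$ for some $j\le k$. The bundle $O_j$ is
then closed under differentiation. So it is a fixed subspace, and $O_{k+1}=O_k=O_j$. The same holds for
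$M'$.

By \eqref{eq:gram}, there is a smoothly varying linear isometry $R:O_k\to O'_k$ with
$R\,\partial^\alpha\iota=\partial^\alpha\iota'$ for $1\le|\alpha|\le k$. The derivatives of order $k+1$ lie
in $O_k$ and $O'_k$, so \eqref{eq:gram} extends this identity to $|\alpha|=k+1$. Differentiating it for
$|\alpha|\le k$ now shows that $R$ is constant. Hence $E$ vanishes on an open subset of $M\times M$.

An isometry between analytic Riemannian manifolds is analytic, since it is linear in normal coordinates. So
$E$ vanishes identically.
\end{proof}

\begin{lemma}\label{lem:sigma}
The closed real-analytic $d$-manifolds in $\R^N$ form a countable union of compact families.
\end{lemma}

\begin{proof}
There are countably many diffeomorphism types. Two diffeomorphic analytic submanifolds are analytically
diffeomorphic: approximate a diffeomorphism in $C^1$ by a polynomial map, and compose with the nearest-point
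projection. So it suffices to consider analytic embeddings $\iota$ of one manifold, with a fixed finite
atlas of relatively compact analytic charts. Each of them satisfies, for some integer $i$,
\[
\|\partial^\alpha\iota\|\le i^{|\alpha|+1}\alpha!\ \text{ for all }\alpha,\qquad
\|\iota(x)-\iota(y)\|\ge\gd(x,y)/i\ \text{ for all }x,y.
\]
For fixed $i$, these conditions define a $C^\infty$-compact set of analytic embeddings, by the
Arzel\`a--Ascoli theorem.
\end{proof}

\section{Curves that short chords cannot distinguish}\label{app:ex}

\begin{proposition}\label{prop:curves}
For every $N\ge2$, there is an $(N-1)$-isometry between two analytic closed curves in $\R^N$ that does not
preserve Euclidean distances.
\end{proposition}

\begin{proof}
For $N=2$, take a circle and a noncircular ellipse of the same length. Let $N\ge3$. On the real
trigonometric polynomials of degree at most $N$, define a bilinear form in terms of Fourier coefficients by
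\[
[f,g]:=\sum_{|j|\le N}(-1)^j\binom{2N}{N+j}^{-1}f_j\,\overline{g_j}.
\]
The polynomial $K_s(t):=(2-2\cos(t-s))^N$ satisfies $[f,K_s]=f(s)$. The signature of the form is $(N+1,N)$
for even $N$, and $(N,N+1)$ for odd $N$. For $q(s):=1+\frac12\cos Ns$ we have
\[
[q,q]=\binom{2N}N^{-1}+\frac{(-1)^N}8,
\]
which has sign $(-1)^N$. So $q^\perp$ has signature $(N,N)$.

The curve $\chi(s):=K_s/q(s)-K_0/q(0)$ lies in $q^\perp$. Pairing it with $1$, $\cos$, and $\sin$ shows that
it is an analytic embedding of the circle. Its secant and tangent directions form a set of dimension at most
$2$ in the projective space of $q^\perp$. Since $2+(N-1)<2N-1$, for almost every $N$-dimensional subspace
$W\subset q^\perp$, neither $W$ nor its orthogonal complement $W^\perp$ in $q^\perp$ contains one of these
directions.

Choose such a $W$ on which the form is positive definite. Then it is negative definite on $W^\perp$, so both
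spaces are copies of $\R^N$. The components $\gamma_0\in W$ and $\gamma_1\in W^\perp$ of $\chi$ are analytic
embeddings, and
\begin{equation}\label{eq:example}
\|\gamma_1(s)-\gamma_1(t)\|^2-\|\gamma_0(s)-\gamma_0(t)\|^2
=-[\chi(s)-\chi(t),\chi(s)-\chi(t)]=\frac{2\,(2-2\cos(s-t))^N}{q(s)q(t)}.
\end{equation}
The claim follows from Lemma~\ref{lem:chord}.
\end{proof}

\begin{remark}\label{rem:allk}
Let $k\ge2$. The construction with $N=k$ gives maps $\gamma_0,\gamma_1$ that satisfy \eqref{eq:example}; for
$k=2$ they need not be embeddings. Take any manifold $M$ and a nonconstant smooth function $f$ on it. The two
embeddings $x\mapsto(x,\gamma_i(f(x)))$ are related by a $(k-1)$-isometry. By \eqref{eq:BR}, their integrals
of $B_k$ over the unit tangent bundle differ, so they are related by no $k$-isometry. Thus every threshold in
Theorem~\ref{thm:test} occurs in every dimension.
\end{remark}

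\begin{proposition}\label{prop:knots}
Any two knot types have analytic representatives with the same length and the same curvature as a function of
arc length.
\end{proposition}

\begin{proof}
\underline{Step 1. Smooth representatives.}
Draw diagrams of the two knots side by side and form their connected sum. Either summand can be unknotted by
changing crossings. So this one plane curve yields either knot, according to the choice of crossings.

We may take the plane curve $c=(c_1,c_2)$ to be smooth, with positive curvature and with only transversal
double points, of which there is at least one. To arrange this, start from a polygon, round off its left
turns, replace each right turn by a small loop turning left, and bend the sides slightly. Small loops do not
affect the knot type.

Choose one preimage of each double point, and a smooth bump function $\beta_i\ge0$ that is positive exactly
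on a short interval around it. For each choice of signs, $\gamma=(c,z)$ with $z=\sum_i\pm\beta_i$ is an
embedded curve of positive curvature that realizes the corresponding crossings. Any two of these curves are
locally equal or mirror images. So we obtain representatives $\gamma_0,\gamma_1$ with the same length $\ell$,
the same curvature $\kappa>0$, and torsions $\tau_0,\tau_1$.

\smallskip\noindent
\underline{Step 2. Twisting can move the end of the curve in every direction.}
Let $\gamma$ be one of the two curves, and let $\Omega(s)$ be the unit infinitesimal rotation about its
tangent line at $s$. We claim that these rotations span the Lie algebra of rigid motions. Otherwise there is
$(a,b)\ne0$ in $\R^3\times\R^3$ such that
\[
\langle a,\gamma'\rangle+\langle b,\gamma\times\gamma'\rangle=0.
\]
On an arc where $z=0$, this reads $a_1c_1'+a_2c_2'+b_3(c_1c_2'-c_2c_1')=0$. The tangent lines of an arc of
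positive curvature are neither concurrent nor parallel, so $a_1=a_2=b_3=0$.

The equation becomes $fz'=f'z$, where $f:=a_3+b_1c_2-b_2c_1$. Since $c$ has positive curvature, every zero of
$f$ has finite order. So just inside an endpoint of the support of a bump, $z$ is a nonzero constant multiple
of $f$. But $z$ vanishes to infinite order at that endpoint. This contradiction proves the claim.

\smallskip\noindent
\underline{Step 3. Analytic approximation.}
Given continuous $\ell$-periodic functions $\widetilde\kappa,\widetilde\tau$, solve the Frenet equations
starting from the initial point and frame of $\gamma_i$. Let $\Phi_i(\widetilde\kappa,\widetilde\tau)$ be the
rigid motion that carries the point and frame at $0$ to those at $\ell$. The solution is $\ell$-periodic when
this motion is the identity, as it is at $(\kappa,\tau_i)$.

The derivative of $\Phi_i$ at $(\kappa,\tau_i)$ in the direction $(0,u)$ is $\int_0^\ell u(s)\Omega(s)\,ds$.
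By Step 2, there are six trigonometric polynomials $u$ for which these derivatives form a basis of the Lie
algebra.

Approximate $\kappa,\tau_0,\tau_1$ uniformly by trigonometric polynomials
$\widetilde\kappa,\widetilde\tau_0,\widetilde\tau_1$. By the implicit function theorem, we can add to
$\widetilde\tau_i$ a small combination of the six polynomials so that $\Phi_i$ becomes the identity. The two
resulting curves are closed and analytic, and both have length $\ell$ and curvature $\widetilde\kappa$. They
can be made arbitrarily $C^1$-close to $\gamma_0$ and $\gamma_1$, and are then embedded and of the required
knot types.
\end{proof}

\end{document}
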